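# How much rank is enough for the neural tangent kernel: three power laws and a critical dimension for the depth–rank trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep ReLU network with frozen random features and rank-$r$ bottlenecks (RF-LR) has a neural tangent kernel (NTK) that stays random at infinite width. From its mean and a deterministic proxy, Aiad, Yang and Zhang concluded that low rank is enough and that depth $L$ and rank $r$ commute. We ask what rank and depth buy in the kernel that a single initialization produces.

For $n$ well-separated points on $\mathbb S^m$ we determine the order of every eigenvalue. The spectrum follows three power laws: the full-width NTK law up to index $r$, a new law $r^{3/m}k^{-1-4/m}$ up to index $r^3$, and the random-feature law afterwards. Thus rank of order $n$ is necessary and sufficient for full-width conditioning, while rank below $n^{1/3}$ gains only constants over training the last layer alone. We then find the exchange rate between depth and rank. For $n\ge r^2\log r$, the condition number depends on them only through $rL$ when $m\le5$, and only through $rL^{m/3-1}$ when $m\ge7$, up to constants independent of $L$. *Depth and rank commute below dimension six, and above it depth is worth more.* All results hold at each fixed depth once $r$ is large. At $m=6$ the depth dependence is determined up to powers of $\log L$.

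**Keywords** Neural Tangent Kernel · Random Features · Low Rank · Scaling Laws · Condition Number

## 1 Introduction

An RF-LR network alternates wide layers of frozen features with trained readouts of dimension $r$ [1, 2]. With $L$ blocks of width $N$ it has $O(NLr)$ trainable parameters, and the NTK Gram matrix governs its linearized training [3]. Aiad, Yang and Zhang [1] argue that the mean three-layer kernel has the RKHS of the shallow ReLU kernel. They also state a lower bound of order $rL$ for the condition number of a proxy kernel.

A network, however, is trained with its own realization of the kernel. The entries of this *realized kernel* concentrate as $r$ grows, but its small eigenvalues lie far below the size of the fluctuations. Our question is: *how much of the full-width spectrum does one network of rank $r$ have, and how much rank can depth replace?*

### 1.1 Related work

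On $\mathbb S^m$, the ordered eigenvalues of the full-width ReLU NTK decay as $k^{-1-1/m}$. Those of the random-feature kernel, for which only the last layer is trained, decay as $k^{-1-3/m}$ [4]. With finite bottlenecks, a wide network converges to a deep Gaussian process [5]. Littwin et al. [6] identified the random tangent kernel for one bottleneck, without determining its spectrum.

Tight bounds on the smallest eigenvalue of finite-width NTKs are known when the input dimension grows with $n$ [7]. In fixed dimension, Karhadkar, Murray and Montúfar [8] prove $\tilde\Omega(q^4)\le\lambda_{\min}\le O(L)$ for deep fully trained networks on $q$-separated data. Benigni and Paquette [9] compute a bulk law for two-layer NTKs in high dimension. Paquette, Xiao and Zhu [10] show that polynomial random features inherit a single power law from the data. To our knowledge, the intermediate law, the threshold $r^3$ and the critical dimension found here are new. The contributions are:

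- **Backpropagation spectrum.** We bound the singular values of the operator that carries perturbations backward through all bottlenecks (Proposition 3.2).
- **Rank scaling.** We give matching bounds, without logarithmic losses, for all eigenvalues of the realized kernel (Theorem 4.1).
- **Depth scaling.** Beyond index $r^2\log r$ we obtain the sharp dependence on depth (Theorem 5.1).

Sections 2 and 3 define the network and its kernel, and Sections 4 and 5 state the main results. Their proofs are in the appendices.

## 2 Network definition and EOC parameterization

### 2.1 RF-LR architecture

We use the model and edge-of-chaos (EOC) initialization of [1]. Let $L\ge2$, $d_0=d=m+1\ge2$, $d_1=\dots=d_{L-1}=r$ and $d_L=1$. With $\sigma$ the ReLU and $h^{(0)}(x)=x$,

$$h^{(\ell)}(x)=\frac1{\sqrt{n_\ell}}\sum_{j=1}^{n_\ell}A^{(\ell)}_j\,\sigma\big(w_j^{(\ell)}\cdot h^{(\ell-1)}(x)\big)+c^{(\ell)} .$$

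The directions $w_j^{(\ell)}\sim\mathcal N(0,I/d_{\ell-1})$ are frozen. The readouts $A^{(\ell)}_{ij}\sim\mathcal N(0,2)$ and the biases, initially zero, are trained. The widths $n_1,\dots,n_L$ tend to infinity in this order.

### 2.2 Assumptions

The data form a set $X\subset\mathbb S^m$ of $n\le e^{\sqrt r}$ points. We assume that $X$ is $\gamma n^{-1/m}$-separated for a fixed $\gamma>0$, where *$q$-separated* means that all Euclidean distances are at least $q$.

The constants $c,C$, and those implicit in $\asymp$, depend only on $m$ and $\gamma$. A subscript $L$ allows dependence on $L$ too. The symbol $o(1)$ refers to $r\to\infty$ with $m,\gamma,L$ fixed, uniformly in the data. *With high probability* (w.h.p.) means with probability at least $1-C_L\exp(-c_Lr^{3/5})$. We may therefore assume $r$ large and take union bounds over $e^{O(\sqrt r)}$ events, in particular over pairs and triples of data points.

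## 3 NTK recursion

View $\mathbb R^d$ as a subspace of $\mathbb R^r$, and let $\mathcal H=L^2(\mathcal N(0,I_r))$. For $u\ne0$ define $D(u):\mathbb R^r\to\mathcal H$ and the ReLU feature map $\psi$ by

$$[D(u)v](w)=\sqrt2\,\mathbf 1\{w\cdot u>0\}\;w\cdot v,\qquad\psi(u)=D(u)u .$$

Let $W_\ell$ be a column of $d_\ell$ Gaussian white noises on $\mathcal H$, all independent. Starting from $u_0(x)=x$, let $D_\ell(x)$ be the restriction of $D(u_{\ell-1}(x))$ to $\mathbb R^{d_{\ell-1}}$, and set

$$J_\ell=r^{-1/2}W_\ell D_\ell,\qquad u_\ell=J_\ell u_{\ell-1},\qquad\Psi_\ell=\psi(u_{\ell-1}),\qquad g_L=1,\quad g_\ell=J_{\ell+1}^\top g_{\ell+1}.$$

**Proposition 3.1** (Realized kernel; cf. [6])**.** *The empirical NTK Gram matrix at initialization converges in law to $K=(\Theta(x,y))_{x,y\in X}$, where*

$$\Theta(x,y)=\sum_{\ell=1}^L\langle g_\ell(x),g_\ell(y)\rangle\Big(1+\frac1{2d}\langle\Psi_\ell(x),\Psi_\ell(y)\rangle\Big).\tag1$$

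*Proof.* By the chain rule, block $\ell$ contributes the inner product of the gradients $\partial h^{(L)}/\partial h^{(\ell)}$ at $x$ and $y$, multiplied by
$$1+n_\ell^{-1}\sum_j\sigma(w_j\cdot h^{(\ell-1)}(x))\,\sigma(w_j\cdot h^{(\ell-1)}(y)).$$
Given the earlier blocks, the central limit theorem sends the Jacobians of block $\ell$ at the data jointly to $J_\ell$, or to $\sqrt{r/d}\,J_1$ if $\ell=1$. By homogeneity, $h^{(\ell)}$ converges to $\sqrt{r/d}\,u_\ell$ for $\ell\ge1$. The law of large numbers gives the bracket in (1). At each step the Gram matrix is an almost surely continuous function of the converging quantities. □

We write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of $K/n$, and $\kappa=\lambda_1/\lambda_n$. The scalar recursion in [1] carries a factor $1/r$ at each bottleneck, which is absent from (1). Our results concern the gradient Gram matrix (1), not that proxy.

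### 3.1 The backpropagation operator

Stack the backward signals as $G(x)=(g_1(x),\dots,g_{L-1}(x))\in\mathbb R^{(L-1)r}$. Let $B(x)$ be the linear map $\xi\mapsto v$ on this space given by

$$v_{L-1}=\xi_{L-1},\qquad v_\ell=J_{\ell+1}(x)^\top v_{\ell+1}+\xi_\ell .$$

It is the inverse of the usual block-bidiagonal matrix of backpropagation (see, e.g., [11]).

**Proposition 3.2** (Backpropagation spectrum)**.** *Fix $x$, and let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $B(x)B(x)^\top$. W.h.p., for all $j\le(L-1)r$,*

$$\frac1{16}\le s_j\le9\Big(\frac{Lr}j\Big)^{3/2},\qquad\text{and}\qquad\frac{L^2r}{10}\le\sum_{i>r/(4L)}s_i\le\sum_is_i\le L^2r .$$

*Proof.* See Appendix B. □

The exponent $3/2$ corresponds to the known cusp in the singular value density of a Gaussian matrix shifted to the edge of the circular law [12]. We do not use that result.

## 4 Rank scaling of the RF-LR NTK

**Theorem 4.1** (Three power laws)**.** *W.h.p., for all $1\le k\le n$,*

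$$\lambda_k\asymp_L\begin{cases}k^{-1-1/m},&k\le r,\\ r^{3/m}\,k^{-1-4/m},&r\le k\le r^3,\\ k^{-1-3/m},&k\ge r^3.\end{cases}$$

**Corollary 4.2** (How much rank is enough)**.** *W.h.p.,*

$$\kappa\asymp_L\begin{cases}n^{1+3/m},&r\le n^{1/3},\\ n^{1+4/m}\,r^{-3/m},&n^{1/3}\le r\le n,\\ n^{1+1/m},&r\ge n.\end{cases}$$

*The same holds for the condition number on $\mathbf 1^\perp$.*

*Proof.* See Appendix E. □

**Interpretation.** The following heuristic guides the proofs. Resolving $k$ modes means resolving the scale $q=k^{-1/m}$. At that scale the forward features $\Psi_\ell$ carry fresh variance $q^3$, while the rougher backward signals $g_\ell$ carry variance $q$. But $g_\ell$ has only $r$ coordinates, so it can distinguish only about $r$ points. The forward features must therefore isolate cells of radius $\epsilon=qr^{1/m}$, which costs a factor $\epsilon^3$. This gives $k\lambda_k\approx q^3+q\min(1,\epsilon)^3$. The breaks occur at $k=r$ and $k=r^3$ in every dimension.

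## 5 Depth and rank commute below dimension six

Define the *effective rank*

$$R=r\,L^{\max(1,\;m/3-1)} .$$

**Theorem 5.1** (Depth–rank exchange rate)**.** *Let $m\ne6$. W.h.p., $\lambda_1\asymp L$ and*

$$\lambda_k\asymp L\big(k^{-1-3/m}+R^{3/m}k^{-1-4/m}\big)\qquad\text{for all }r^2\log r\le k\le n,$$

*with constants independent of $L$. For $m=6$ the same holds up to a factor $(\log2L)^{C}$.*

**Corollary 5.2** (Conditioning under a parameter budget)**.** *Let $m\ne6$ and $n\ge r^2\log r$. W.h.p.,*

$$\kappa\asymp\frac{n^{1+3/m}}{1+(R^3/n)^{1/m}} .$$

*In particular, if also $n\le R^3$, then*

$$\kappa\asymp n^{1+4/m}(Lr)^{-3/m}\times\begin{cases}1,&m\le5,\\ L^{-(1-6/m)},&m\ge7.\end{cases}$$

*Proof.* See Appendix E. □

For $m\le5$, then, the realized kernel does depend on the product $rL$, as [1] proposed. Its conditioning *improves* with that product, in contrast to the proxy bound. For $m\ge7$, a fixed budget $Lr$ is better spent on depth.

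**Interpretation: why six.** Use $M$ directions of the stacked signal $G$, where $r/L\lesssim M\lesssim Lr$. Proposition 3.2 suggests that they carry variance $qL(Lr/M)^{1/2}$. They can serve cells of $M$ points, at the cost $\epsilon^3=q^3M^{3/m}$. The product is proportional to $M^{3/m-1/2}$. For $m<6$ it is best to use all $Lr$ directions, and for $m>6$ only the $r/L$ strongest.

**Remark 5.3** (Random data)**.** For i.i.d. uniform data, both theorems hold for $k\le n/2$, with probability $1-O(1/n)$ over the sample. Indeed, the upper bounds do not use separation. For small $\gamma$, the number of pairs closer than $\gamma n^{-1/m}$ has mean and variance at most $n/4$. By Chebyshev's inequality half of the sample is separated, and interlacing gives the lower bounds.

## 6 Conclusion and discussion

At fixed depth, one RF-LR network follows the full-width NTK law for about $r$ eigenvalues, and its trained bottlenecks improve about $r^3$ eigenvalues. Depth moves the second threshold to $R^3$, at a rate that changes in dimension six.

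The constants in Theorem 5.1 do not depend on $L$, but the rank from which it applies does, so the regime $L\asymp r$ is not covered. We have not determined the depth dependence for $1<k<r^2\log r$, or the logarithmic factor at $m=6$. Finally, our results describe the kernel at initialization, and hence the linearized model. With finite bottlenecks the kernel can move during nonlinear training [6].

## A Estimates at one or two inputs

**Lemma A.1.** *Let $u,v,u'$ be nonzero and $\theta=\angle(u,v)$. Then $D(u)$ is an isometry, and $D(u)^*D(v)-(1-\theta/\pi)I$ has rank at most $2$ and norm at most $\theta/\pi$. Moreover,*

$$\|D(u)-D(v)\|^2\le2\theta,\qquad\|D(u')^*(D(u)-D(v))\|\le2\theta,\qquad\|(D(u)-D(v))u\|^2\le\theta^3|u|^2 .$$

*Proof.* Write $1_u=\mathbf 1\{w\cdot u>0\}$. In polar coordinates, $D(u)^*D(v)=2\mathbb E[1_u1_vww^\top]$ has eigenvalues $(\pi-\theta\pm\sin\theta)/\pi$ on the plane of $u,v$, and $1-\theta/\pi$ on its complement. This gives the first assertions and the first inequality.

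The symmetric matrix in the second inequality lies between $\pm2\mathbb E[|1_u-1_v|ww^\top]$, whose norm is $\|D(u)-D(v)\|^2$. The last quantity equals $\frac4\pi|u|^2\int_0^\theta\sin^2t\,dt$. □

The normalized arc-cosine kernel gives $\angle(\psi(u),\psi(v))=\vartheta(\theta)$, where

$$\cos\vartheta(\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi .$$

The function $\vartheta$ is increasing, $\vartheta(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$, and $\vartheta(\theta)\le\min(\pi/2,\theta-c\theta^2)$ on $[0,\pi]$.

Let $\theta_\ell=\angle(u_\ell(x),u_\ell(y))$ and $U_\ell=J_\ell\cdots J_1$, with $U_0=I$.

**Lemma A.2.** *There is $\delta_L>0$ such that, for fixed $x,y\in\mathbb S^m$, the following hold w.h.p.*

1. *$\|J_\ell(x)\|\le3$, $|u_{\ell-1}(x)|=1+o(1)$ and $|g_\ell(x)|=1+o(1)$ for $1\le\ell\le L$.*
2. *$\theta_\ell\le2|x-y|$ for $0\le\ell<L$, and $\sin\theta_\ell\ge\frac12\min(|x-y|,\delta_L)$ for $1\le\ell<L$.*
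3. *$\|J_\ell(x)-J_\ell(y)\|$, $|G(x)-G(y)|$ and $\|B(x)-B(y)\|$ are at most $C_L|x-y|^{1/2}$.*
4. *$|u_\ell(x)-U_\ell(y)x|\le C_L|x-y|^{3/2}$ for $\ell<L$.*
5. *$\langle g_\ell(x),g_\ell(y)\rangle\ge c$ for $L/2\le\ell\le L$.*

*Proof.* (1) Each $D_\ell(x)$ is an isometry determined by the earlier layers. So the $J_\ell(x)$ are independent matrices with i.i.d. $\mathcal N(0,1/r)$ entries, and the usual norm and chi-square bounds apply.

(2) Condition on the layers before $\ell<L$. On the span of $\Psi_\ell(x),\Psi_\ell(y)$, the map $r^{-1/2}W_\ell$ has singular values $1+O(r^{-1/5})$ w.h.p. Hence
$$\theta_\ell=(1+o(1))\,\vartheta(\theta_{\ell-1}).\tag2$$
Also $|x-y|\le\theta_0\le\frac\pi2|x-y|$. Choose $\delta_L\le1$ with $\vartheta(\theta)\ge(3/4)^{1/L}\min(\theta,\delta_L)$ for all $\theta$, and iterate.

(3) Conditionally, $J_\ell(x)-J_\ell(y)$ is distributed as a $d_\ell\times d_{\ell-1}$ matrix with $\mathcal N(0,1/r)$ entries times a matrix of norm at most $\sqrt{2\theta_{\ell-1}}$. The other two bounds follow by telescoping products.

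(4) We have
$$u_\ell(x)-U_\ell(y)x=r^{-1/2}W_\ell\big(D_\ell(x)-D_\ell(y)\big)u_{\ell-1}(x)+J_\ell(y)\big(u_{\ell-1}(x)-U_{\ell-1}(y)x\big).$$
By Lemma A.1 the first term has norm at most $C|x-y|^{3/2}$ w.h.p. Induct on $\ell$.

(5) Let $N_\ell=I$ and $N_j=J_j(x)N_{j-1}J_j(y)^\top$, so that $N_L=\langle g_\ell(x),g_\ell(y)\rangle$. Given the earlier layers, each diagonal entry of $N_j$ is a quadratic form of norm at most $C_L/r$ in $2r$ standard Gaussians. By Lemma A.1 its mean is $(1-\theta_{j-1}/\pi)\operatorname{tr}N_{j-1}/r+o(1)$. By Bernstein's inequality it is within $r^{-1/5}$ of its mean w.h.p. Thus
$$N_L=\prod_{j=\ell}^{L-1}(1-\theta_j/\pi)+o(1).$$
By (2), $\theta_j\le\min(\pi/2,C/j)+o(1)$ for $j\ge1$, so the product is at least $c$ when $\ell\ge L/2$. □

## B Proof of Proposition 3.2

*Proof sketch.* Propagate the covariance backward, and discard a direction whenever its variance exceeds $\tau$. The first moment bounds the discarded rank. The second moment bounds the variance that remains.

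*Proof.* Put $T=L-1$ and number the blocks from the output. Then $B$ is given by $v_t=\Gamma_tv_{t-1}+\xi_t$ with $v_0=0$, where the $\Gamma_t$ are independent $r\times r$ matrices with $\mathcal N(0,1/r)$ entries. W.h.p. all $\|\Gamma_t\|\le3$, so $\|B^{-1}\|\le4$ and $s_j\ge1/16$.

Write $\langle A\rangle=\operatorname{tr}A/r$. Let $A\succeq0$ be independent of $\Gamma_t$ with $\|A\|\le C_L$, and set $S=I+\Gamma_tA\Gamma_t^\top$. Then w.h.p.

$$\langle S\rangle=\langle A\rangle+1+o(1),\qquad\langle S^2\rangle=\langle A^2\rangle+\langle S\rangle^2+o(1).\tag3$$

Indeed, $\mathbb E\langle\Gamma_tA\Gamma_t^\top\rangle=\langle A\rangle$ and $\mathbb E\langle(\Gamma_tA\Gamma_t^\top)^2\rangle=(1+1/r)\langle A^2\rangle+\langle A\rangle^2$. The Schatten $2$- and $4$-norms of $\Gamma_tA^{1/2}$ are $C_L$-Lipschitz in $\Gamma_t$, so by Gaussian concentration they deviate by at most $1$ w.h.p.

**The two sums.** The $t$-th block row of $B$ has Gram matrix $S_t=I+\Gamma_tS_{t-1}\Gamma_t^\top$, with $S_0=0$. By (3), $\langle S_t\rangle=t+o(1)$ and $\langle S_t^2\rangle\le t^3+o(1)$. Hence $\sum_is_i\le L^2r$.

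By Cauchy–Schwarz, the top $M$ eigenvalues of $S_t$ sum to at most $(M\operatorname{tr}S_t^2)^{1/2}$. Treating each block row separately, any $B'$ of rank at most $r/(4L)$ satisfies

$$\|B-B'\|_F^2\ge r\sum_{t\le T}\Big(t-\sqrt{t^3/(4L)}-o(1)\Big)\ge r\big(L(L-1)/4-o(1)\big)\ge L^2r/10 .$$

The Eckart–Young theorem gives the stated lower bound.

**Individual eigenvalues.** Fix $\tau\in[1,2L^2]$. Starting from $\tilde S_0=0$, now define

$$S_t=I+\Gamma_t\tilde S_{t-1}\Gamma_t^\top,\qquad Q_t=\mathbf 1\{S_t\le\tau\},\qquad\tilde S_t=S_tQ_t .$$

Let $\tilde B$ be given by $\tilde v_t=Q_t(\Gamma_t\tilde v_{t-1}+\xi_t)$. Its $t$-th block row has Gram matrix $\tilde S_t$. The difference $v_t-\tilde v_t$ obeys the original recursion with forcing in the range of $I-Q_t$. Therefore $\operatorname{rank}(B-\tilde B)\le\sum_t\operatorname{rank}(I-Q_t)$.

Summing the first identity of (3) gives
$$\sum_t\langle S_t-\tilde S_t\rangle+\langle\tilde S_T\rangle=T+o(1),$$
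so this rank is at most $Lr/\tau$. Summing the second identity and using $\|S_t\|\le10\tau$ gives
$$\sum_t\langle S_t\rangle^2=\sum_t\langle S_t^2-\tilde S_t^2\rangle+\langle\tilde S_T^2\rangle+o(1)\le10\tau L .$$
By Cauchy–Schwarz,
$$\sum_{i>Lr/\tau}s_i\le\|\tilde B\|_F^2\le r\sum_t\langle S_t\rangle\le\sqrt{10\tau}\,Lr .$$

For $j\ge r/L$, take $\tau=2Lr/j$. The left side is at least $js_j/2$, so $s_j\le9(Lr/j)^{3/2}$. For $j<r/L$, use $s_j\le L^2r/j\le(Lr/j)^{3/2}$. □

## C Upper bounds

The kernel (1) has feature map $\Phi(x)=\bigoplus_\ell g_\ell(x)\otimes(1,\Psi_\ell(x)/\sqrt{2d})$, and

$$\mathcal E(k):=\sum_{j>k}\lambda_j=\min_{\dim V\le k}\frac1n\sum_{x\in X}\operatorname{dist}(\Phi(x),V)^2 .\tag4$$

Define
$$\Lambda(k)=k^{-3/m}+k^{-1/m}\min(1,r/k)^{3/m},\qquad\Lambda_*(k)=L\big(k^{-3/m}+R^{3/m}k^{-4/m}\big).$$

### C.1 Increments of the backward signal

**Lemma C.1.** *Fix $o,x,y\in\mathbb S^m$ with $|x-o|,|y-o|\le\epsilon_*$. Let $\Pi$ be an orthogonal projection determined by $(J_\ell(o))_\ell$. W.h.p.,*

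$$|\Pi(G(x)-G(y))|^2\le|x-y|\Big(\frac Cr\|\Pi B(o)\|_F^2+C_L\epsilon_*+o(1)\Big).$$

*Proof.* Subtracting the backward recursions shows that $G(x)-G(y)$ is $B(x)$ applied to the vector with blocks $(J_\ell(x)-J_\ell(y))^\top g_\ell(y)$, $2\le\ell\le L$. By Lemma A.2(3), replacing $B(x)$ by $B(o)$ and $g_\ell(y)$ by $g_\ell(o)$ costs at most $C_L(\epsilon_*|x-y|)^{1/2}$.

We may construct the white noises successively as
$$W_\ell=\sqrt r\,\Gamma_\ell D_\ell(o)^*+W_\ell'\big(I-D_\ell(o)D_\ell(o)^*\big),$$
where the Gaussian matrices $\Gamma_\ell=J_\ell(o)$ and the white noises $W'_\ell$ are all independent. By Lemma A.1, the first term contributes at most $C|x-y|$ to $J_\ell(x)-J_\ell(y)$, which is within the previous error.

Let $\Delta_\ell$ be the contribution of the second term to $(J_\ell(x)-J_\ell(y))^\top g_\ell(o)$. Set it to zero unless $\theta_{\ell-1}\le2|x-y|$ and $|g_\ell(o)|\le2$; w.h.p. this changes nothing. Given all the $\Gamma_j$ and $W_1',\dots,W_{\ell-1}'$, the vector $\Delta_\ell$ is centered Gaussian with covariance at most $\varsigma^2I$, where $\varsigma^2=16|x-y|/r$. By iterated conditioning,
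$$\mathbb E\big[e^{\langle v,\Delta\rangle}\mid\Gamma\big]\le e^{\varsigma^2|v|^2/2}\quad\text{for all }v .$$

For such a vector and a fixed matrix $A$, the main theorem of [14] implies $|A\Delta|^2\le\varsigma^2(2\|A\|_F^2+3t\|A\|^2)$ with probability at least $1-e^{-t}$. Take $A=\Pi B(o)$ and $t=r^{3/5}$, and use $\|B(o)\|\le C_L$. □

### C.2 Approximation on several scales

**Proposition C.2.** *W.h.p., $\mathcal E(C_Lk)\le C_L\Lambda(k)$ for $k\ge1$, and $\mathcal E(Ck)\le C\Lambda_*(k)$ for $k\ge r^2\sqrt{\log r}$. If $m=6$, the second bound has an extra factor $(\log2L)^{5/2}$.*

*Proof sketch.* We use piecewise-polynomial approximation, as in [13], with a separate mesh for each group of singular directions of $B$.

*Proof.* Nets below are maximal separated subsets of the data. For $k\le r$, replace $\Phi(x)$ by its value at the nearest point of a $k^{-1/m}$-net. Lemma A.2 gives $\|\Phi(x)-\Phi(y)\|^2\le C_L|x-y|$, which proves the first bound in this range.

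Now let $k\ge r$. The bias features span at most $Lr$ dimensions, which we include in $V$.

**Step 1: a product approximation.** Suppose that vectors $\rho_\ell(x)\in\mathcal H$ and linear maps $T_\ell(y):\mathbb R^d\to\mathcal H$ satisfy
$$\|\rho_\ell(x)-T_\ell(y)x\|\le A|x-y|^{3/2}.\tag5$$
Let $\Pi_i$ be orthogonal projections that sum to the identity. Put $v^i=\Pi_i(G(x)-G(y))$, with blocks $v^i_\ell$ and $v^i_L=0$. Since $g_\ell(x)=g_\ell(y)+\sum_iv_\ell^i$, for any points $z_i$ we have

$$\Big\|\bigoplus_\ell\Big[g_\ell(x)\otimes\rho_\ell(x)-g_\ell(y)\otimes T_\ell(y)x-\sum_iv^i_\ell\otimes T_\ell(z_i)x\Big]\Big\|\le2A\sqrt L\,|x-y|^{3/2}+A\sum_i|v^i|\,|x-z_i|^{3/2}.\tag6$$

For fixed $y$, the first subtracted term is linear in $x$, so it spans at most $d$ dimensions. For fixed $z_i$, the $i$-th term is bilinear in $(v^i,x)$, so it spans at most $d\operatorname{rank}\Pi_i$ dimensions.

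**Step 2: the first bound.** Take $\rho_\ell=\Psi_\ell$ and $T_\ell(y)=D_\ell(y)U_{\ell-1}(y)$. Lemmas A.1 and A.2(4) give (5) with $A=C_L$. Use the single projection $I$. Let $y$ and $z$ be the points nearest to $x$ in nets of mesh $k^{-1/m}$ and $(r/k)^{1/m}$. The approximants span at most $C_Lk$ dimensions, and the square of (6) is at most $C_L\Lambda(k)$.

**Step 3: removing $L$ from the constant in (5).** Let $k\ge r^2\sqrt{\log r}$ and $\epsilon_*=(Lr^2/k)^{1/m}=o(1)$. Partition $X$ into at most $C\epsilon_*^{-m}$ patches, each within distance $\epsilon_*$ of a center $o\in X$. On each patch, the vectors $\bigoplus_\ell g_\ell(x)\otimes D_\ell(o)u_{\ell-1}(x)$ span at most $Lr^2$ dimensions. Including them in $V$ costs $Ck$ dimensions in total. What remains of $\Psi_\ell$ is
$$\rho_\ell(x)=(D_\ell(x)-D_\ell(o))u_{\ell-1}(x).$$
With $T_\ell(y)=(D_\ell(y)-D_\ell(o))U_{\ell-1}(y)$,
$$\rho_\ell(x)-T_\ell(y)x=(D_\ell(x)-D_\ell(y))u_{\ell-1}(x)+(D_\ell(y)-D_\ell(o))\big(u_{\ell-1}(x)-U_{\ell-1}(y)x\big).$$
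So (5) holds on the patch with $A=C+C_L\epsilon_*^{1/2}\le2C$.

**Step 4: choosing the meshes.** Let $M_i=2^ir/L$ for $0\le i\le\lceil2\log_2L\rceil$, and $M_{-1}=0$. Let $\Pi_i$ project onto the eigenvectors of $B(o)B(o)^\top$ with indices in $(M_{i-1},M_i]$. Proposition 3.2 and Lemma C.1 give
$$|v^i|^2\le C|x-y|\,L\,(Lr/M_i)^{1/2}.$$

Put $a_i=M_i^{3/m}(Lr/M_i)^{1/2}$, and let $p_i\propto a_i^{m/(2m+3)}$ sum to one. Within each patch, take $y$ from a net of mesh $k^{-1/m}$, and $z_i$ from a net of mesh $\epsilon_i=(M_i/(p_ik))^{1/m}$. For large $r$ these meshes are at most $\epsilon_*$, so the total dimension is at most $Ck+C\sum_iM_i\epsilon_i^{-m}\le Ck$. The square of (6) is at most

$$CLk^{-3/m}+CLk^{-4/m}\Big(\sum_ia_i^{m/(2m+3)}\Big)^{(2m+3)/m}.$$

The $a_i$ form a geometric sequence of ratio $2^{3/m-1/2}$, and $\max_ia_i\asymp R^{3/m}$. For $m\ne6$ the largest term controls the sum. For $m=6$ there are $O(\log2L)$ equal terms. □

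## D Lower bounds

### D.1 Independent noise in the Jacobians

The next lemma is a form of local nondeterminism [15] whose constant does not depend on $r$. Diagonal dominance of high tensor powers is also used in [7].

**Lemma D.1.** *Let $Y\subset\mathbb S^m$ be $q$-separated, with $q\le q_L$ small. Let unit vectors $e_x\in\mathbb R^r$ satisfy $\sin\angle(e_x,e_y)\ge\frac12\min(|x-y|,\delta_L)$. For all scalars $\alpha_x$ and vectors $b_x\perp e_x$,*

$$\Big\|\sum_{x\in Y}D(e_x)(\alpha_xe_x+b_x)\Big\|^2\ge c\sum_{x\in Y}\big(q^3\alpha_x^2+q|b_x|^2\big).$$

*Proof.* For unit vectors, $\langle\psi(e),\psi(e')\rangle=\sum_jc_j(e\cdot e')^j$ with $c_j\ge0$. The second derivative of this series is $1/(\pi\sqrt{1-t^2})$, so $c_j\asymp j^{-5/2}$ for even $j\ge2$. By Lemma A.1, $D(e)$ is the derivative of $\psi$ at $e$. Hence the left side equals $\sum_jc_j\|\sum_xT_{j,x}\|^2$, where
$$T_{j,x}=\alpha_xe_x^{\otimes j}+\partial_{b_x}e_x^{\otimes j},\qquad\|T_{j,x}\|^2=\alpha_x^2+j|b_x|^2 .$$

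Let $t=e_x\cdot e_y$ and $s=\sqrt{1-t^2}$. Then
$$\langle T_{j,x},T_{j,y}\rangle=\alpha_x\alpha_yt^j+jt^{j-1}(\alpha_x\,b_y\!\cdot\!e_x+\alpha_y\,b_x\!\cdot\!e_y+b_x\!\cdot\!b_y)+j(j-1)t^{j-2}(b_x\!\cdot\!e_y)(b_y\!\cdot\!e_x).$$
Since $|b_x\cdot e_y|\le s|b_x|$, for $j\ge4$ this is at most $Ce^{-js^2/8}\|T_{j,x}\|\|T_{j,y}\|$ in absolute value.

For $j\ge Aq^{-2}$, the sum of these factors over $y\ne x$ is at most
$$C\sum_{i\ge1}i^me^{-Ai^2/32}+Cq^{-m}e^{-A\delta_L^2/(32q^2)}.$$
This is at most $1/2$ for a large $A=A(m)$ and small $q_L$. Thus $\|\sum_xT_{j,x}\|^2\ge\frac12\sum_x\|T_{j,x}\|^2$. Sum over even $j\ge Aq^{-2}$. □

### D.2 Gaussian columns with arbitrary means

**Lemma D.2.** *Let $Y_i=\mu_i+A_i\xi_i\in\mathbb R^N$ for $i\le k$, where the $\xi_i$ are independent standard Gaussian vectors and $\|A_i\|^2\le b$.*

1. *If all $\|A_i\|_F^2\ge\alpha$ and $k\le c\alpha/b$, then with probability at least $1-2e^{-c\alpha/b}$ we have $|\sum a_iY_i|^2\ge\alpha|a|^2/2$ for all $a$.*
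2. *If all $\mu_i=0$, then the matrix with columns $Y_i$ has norm at most $C\sqrt{b(N+k)}$ with probability at least $1-2e^{-N}$.*

*Proof.* (1) The quadratic form $Q(a)=\mathbb E|\sum a_iY_i|^2$ is at least $\alpha|a|^2$. If $Q(a)=1$, the covariance of $\sum a_iY_i$ has norm at most $b/\alpha$. By Gaussian concentration, its length lies in $[0.9,1.1]$ except with probability $2e^{-c'\alpha/b}$.

Take a union bound over a $0.1$-net of $\{Q=1\}$ in the norm $\sqrt Q$, which has at most $21^k$ points. On all of $\{Q=1\}$ the length is then at most $1.1/0.9$, and hence at least $0.9-0.11/0.9>2^{-1/2}$.

(2) For unit $v,a$, the variable $\langle v,\sum a_iY_i\rangle$ is centered Gaussian with variance at most $b$. Take a union bound over $1/4$-nets for $v$ and $a$. □

### D.3 Localized test functions

We need bumps in the ReLU feature space whose norms do not depend on $r$. The construction combines ridge representations, as in [16], with vanishing moments, as in wavelet theory. Testing the NTK through a Bessel inequality also appears in [8].

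Put $\mathrm d(x,y)=\min(|x-y|,|x+y|)$ and $p=4m+4$.

**Lemma D.3.** *Let $\epsilon\le\epsilon_L$ be small, let $Z\subset\mathbb S^m$ be $\epsilon/2$-separated, and suppose the conclusions of Lemma A.2 hold on $Y\cup Z$. There are $\beta_{\ell,z}\in\mathcal H$, determined by $J_1(z),\dots,J_{\ell-1}(z)$, such that $f_{\ell,z}(x)=\langle\beta_{\ell,z},\Psi_\ell(x)\rangle$ satisfies, for $x\in Y$ and $z\in Z$:*

1. *$|f_{\ell,z}(x)-1|\le C_L\epsilon+o(1)$ if $|x-z|\le2\epsilon$.*
2. *$|f_{\ell,z}(x)|\le C_L\epsilon^{p/2}$ and $f_{1,z}(x)=0$ if $\mathrm d(x,z)\ge30\epsilon$.*
3. *$\sum_{z\in Z}\langle\beta_{\ell,z},F\rangle^2\le C\epsilon^{-3}\|F\|^2$ for all $F\in\mathcal H$.*

*Proof.* **Construction.** Fix a smooth even function $\zeta$ that is supported in $[-6,6]$, equals $1$ on $[-5,5]$, and is orthogonal to polynomials of degree less than $p$. It is obtained by correcting a cutoff on $5<|t|<6$. Its successive antiderivatives $\zeta_j$, $j\le p$, are supported in $[-6,6]$.

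Let $e$ be the direction of $u_{\ell-1}(z)$. Choose a subspace $E\perp e$ of odd dimension $m'\in\{m+2,m+3\}$ such that $\mathbb Re\oplus E$ contains the range of $U_{\ell-1}(z)$. Write $t=w\cdot e$, and let $\omega$ be the projection of $w$ onto $E$. Fix a smooth $\chi\ge0$ supported in $[1,2]$ with $\mathbb E\chi(|\omega|)=1$. With $\varphi$ the standard normal density, set

$$\beta(w)=\frac{\chi(|\omega|)}{\sqrt2\,\varphi(t)}\;\partial_t^2\Big[\zeta\Big(\frac t{\epsilon|\omega|}\Big)\Big].$$

Decompose the direction of $u_{\ell-1}(x)$ as $u=\alpha e+u'+u''$, with $u'\in E$ and $u''\perp\mathbb Re\oplus E$. Integrating by parts twice in $t$ gives

$$\langle\beta,\psi(u)\rangle=|\alpha|\;\mathbb E\Big[\chi(|\omega|)\,\zeta\Big(\frac{|u'|S+|u''|\xi/|\omega|}{\epsilon|\alpha|}\Big)\Big],\tag7$$

which is read as $0$ if $\alpha=0$. Here $S,\xi,|\omega|$ are independent and $\xi$ is standard normal. The density of $S$ is proportional to $(1-S^2)^{(m'-3)/2}$ on $[-1,1]$, a polynomial of degree less than $p$.

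Let $s=\sin\angle(u,e)$. For $\ell=1$ we have $u''=0$. For $\ell\ge2$, Lemma A.2(2) and (4) give $|u''|\le C_L|x-z|^{3/2}\le C_Ls^{3/2}$.

**Proof of (1).** Here $|u'|/\alpha\le\tan4\epsilon\le4.5\epsilon$ and $|u''|\le C_L\epsilon^{3/2}$. So the argument of $\zeta$ in (7) lies in $[-5,5]$, except with probability $2e^{-c_L/\epsilon}$. Multiply by $|u_{\ell-1}(x)|=1+o(1)$.

**Proof of (2).** Here $s\ge15\epsilon$. Suppose first that $|u''|\le\epsilon^{1/10}s$, so that $|u'|\ge0.8s\ge12\epsilon$. If $|u''||\xi|\le|u'|/2$, then the $\zeta$-factor, as a function of $S$, is supported in $[-1,1]$. Its integral against the polynomial density therefore vanishes. The remaining values of $\xi$ have probability at most $2\exp(-c\epsilon^{-1/5})$, and there are none when $\ell=1$.

Otherwise $\epsilon^{1/10}s<|u''|\le C_Ls^{3/2}$, which forces $|u''|\ge c_L\epsilon^{3/10}$. Write $\zeta=\zeta_p^{(p)}$ and integrate by parts $p$ times in $\xi$. This bounds (7) by $C(\epsilon/|u''|)^p\le C_L\epsilon^{p/2}$.

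**Proof of (3).** We have $|\beta|\le C\epsilon^{-2}\mathbf 1\{|t|\le12\epsilon\}$, so $\|\beta\|^2\le C\epsilon^{-3}$. Let $\beta'$ belong to another center with direction $e'$, and suppose $s=\sin\angle(e,e')>0$. Then $e=(v-v')/s$ for some $v\perp e'$ and $v'\perp e$ of norm at most $1$. Moreover,

$$\langle\beta,\beta'\rangle=\int(\partial_e^p\Omega)\,\beta'\,\varphi_\perp\,dw,\qquad\Omega=\frac{\chi(|\omega|)}{\sqrt2}(\epsilon|\omega|)^{p-2}\zeta_{p-2}\Big(\frac t{\epsilon|\omega|}\Big),$$

where $\varphi_\perp$ is the Gaussian density of the component of $w$ orthogonal to $e$. Expand $\partial_e^p=s^{-p}(\partial_v-\partial_{v'})^p$, and move every $\partial_v$ onto $\beta'\varphi_\perp$. For $j\le p$:

- $|\partial_{v'}^j\Omega|\le C\epsilon^{p-2}\mathbf 1\{|t|\le12\epsilon\}$, because $t$ is constant along $v'$.
- $|\partial_v^j\beta'|\le C\epsilon^{-2}$, because $w\cdot e'$ is constant along $v$.
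- $\partial_v^j\varphi_\perp$ has $L^1(e^\perp)$-norm at most $C$.

Therefore $|\langle\beta,\beta'\rangle|\le C\epsilon^{-3}\min(1,\epsilon/s)^p$. Since $s\ge\frac12\min(\mathrm d(z,z'),\delta_L)$ and $p>m$, each absolute row sum of the Gram matrix of $(\beta_{\ell,z})_z$ is at most
$$C\epsilon^{-3}\big(1+\epsilon^{p-m}\delta_L^{-p}\big)\le2C\epsilon^{-3}.$$
This bounds its operator norm and proves (3). □

### D.4 The smallest eigenvalue on a separated set

**Proposition D.4.** *Let $Y\subset X$ be $q$-separated with $q\le q_L$, and let $K_Y$ be its Gram matrix. W.h.p.:*

- *(a) $\lambda_{\min}(K_Y)\ge cLq^3$.*
- *(b) $\lambda_{\min}(K_Y)\ge c_L\,q\min(1,rq^m)^{3/m}$.*
- *(c) $\lambda_{\min}(K_Y)\ge cLq^4R^{3/m}$, provided that $q^{-m}\ge r^2$.*

*Proof sketch.* The bumps split the quadratic form into cells. Within a cell, the independent noise from Lemma D.1 makes the backward signals quantitatively linearly independent.

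*Proof.* **Step 1: part (a).** For $\ell\ge2$, Lemma D.1 with $b_x=0$ shows that the Gram matrix of $\Psi_\ell$ is at least $cq^3I$. By the Schur product theorem and Lemma A.2(1), each of these $L-1$ layers contributes at least $cq^3I$ to $K_Y$.

If $q^{-m}>r^4$, then (a) implies (b) and (c) for large $r$. Assume from now on that $q^{-m}\le r^4$.

**Step 2: localization.** Let $2q\le\epsilon\le\epsilon_L$. Take a maximal $\epsilon$-separated subset of $Y$, and move each of its points a distance $q/2$ on the sphere to obtain $Z$. Then $Z$ is $\epsilon/2$-separated and disjoint from $Y$, and $Y\cup Z$ is $q/2$-separated. Put
$$O_z=\{x\in Y:|x-z|\le2\epsilon\},\qquad N_z=\{x\in Y:\mathrm d(x,z)<30\epsilon\}.$$
The sets $O_z$ cover $Y$, and $|N_z|\le C(\epsilon/q)^m$. Applying Lemma D.3(3) to each coordinate of each $g_\ell$ gives

$$a^\top K_Ya\ge c\epsilon^3\sum_{z\in Z}\Big|\sum_{x\in Y}a_xV_z(x)\Big|^2,\qquad V_z(x)=\big(f_{\ell,z}(x)\,g_\ell(x)\big)_{\ell<L}.\tag8$$

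**Step 3: extracting the noise.** Let $P_{\ell,x}$ project onto $u_\ell(x)^\perp$. Given the first $\ell\ge1$ layers, Lemma D.1 shows that each row of $(J_{\ell+1}(x))_{x\in Y\cup Z}$ has covariance at least $(\nu/r)\bigoplus_xP_{\ell,x}$, where $\nu=cq$. We may therefore construct the network on $Y\cup Z$ layer by layer as

$$J_{\ell+1}(x)=\bar J_{\ell+1}(x)+\sqrt{\nu/r}\;\Xi_{\ell+1,x}P_{\ell,x}.$$

Here the $\Xi_{\ell+1,x}$ are independent standard Gaussian matrices, and $\bar J_{\ell+1}$ is conditionally Gaussian with the remaining covariance. If the hypothesis of Lemma D.1 fails at a layer, use $\nu=0$ there. W.h.p. this does not happen.

Since $P_{\ell,x}u_\ell(x)=0$, the forward pass does not involve $\Xi$. Hence $\Xi$ is independent of $\mathcal F=\sigma(J_1,\bar J_2,\dots,\bar J_L)$. The backward recursion becomes

$$g_\ell(x)=\bar J_{\ell+1}(x)^\top g_{\ell+1}(x)+\sqrt{\nu/r}\;|g_{\ell+1}(x)|\,P_{\ell,x}\,\xi_{\ell,x},\tag9$$

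where $\xi_{\ell,x}=\Xi_{\ell+1,x}^\top g_{\ell+1}(x)/|g_{\ell+1}(x)|$. By descending induction on $\ell$, the $\xi_{\ell,x}$ are independent standard Gaussian vectors given $\mathcal F$. Moreover, $\xi_x=(\xi_{\ell,x})_\ell$ depends only on $\mathcal F$ and $\Xi_{\cdot,x}$.

**Step 4: part (b).** Take $\epsilon=\min(\epsilon_L,c_1qr^{1/m})$ with $c_1$ small, and keep only the block $\ell=1$ in (8). Its weights $f_{1,z}$ vanish outside $N_z$ and are at least $1/2$ on $O_z$.

Condition on $\mathcal F$ and on all $\Xi_{j,x}$ with $j\ge3$. By (9), the vectors $g_1(x)$, $x\in N_z$, satisfy Lemma D.2(1) with $\alpha=\nu/2$ and $b=2\nu/r$. So the $z$-th term of (8) is at least $c\nu\sum_{x\in O_z}a_x^2$. Summing over $z$ proves (b).

**Step 5: part (c).** Let $M$ be either $r/(8L)$ or $(L-1)r/4$, and put $s_*=(Lr/M)^{3/2}$. In both cases Proposition 3.2, applied at $z$, gives
$$s_j\le9s_*\quad(j>M),\qquad\sum_{j>2M}s_j\ge Ms_*/200 .\tag{10}$$
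For the first choice the sum is at least $L^2r/10$, and $Ms_*=\sqrt8\,L^2r$. For the second it is at least $M/8$, and $s_*\le8^{3/2}$.

Take $\epsilon=c_1qM^{1/m}$, with $c_1$ so small that $|N_z|\le c_2M$ for a small constant $c_2$. Since $q^{-m}\ge r^2$, we have $\epsilon\le C_Lq^{1/2}=o(1)$. By Lemma D.3(2),
$$\sum_z\Big|\sum_{x\notin N_z}a_xV_z(x)\Big|^2\le C_L\epsilon^p|Y|^2|a|^2\le C_Lq^2|a|^2 .\tag{11}$$

Fix $z$, and condition on $\mathcal F$ and on all $\Xi_{\cdot,x}$ with $x\notin O_z$. This determines $B(z)$, all weights $f_{\ell,z}(x)$, and $V_z(x)$ for $x\notin O_z$. Let $\Pi$ project onto the orthogonal complement of the vectors $V_z(x)$, $x\in N_z\setminus O_z$, and of the top $\lfloor M\rfloor$ eigenvectors of $B(z)B(z)^\top$. Its corank is at most $2M$, so (10) gives
$$\|\Pi B(z)\|^2\le9s_*,\qquad\|\Pi B(z)\|_F^2\ge Ms_*/200 .$$

Let $\bar B(x)$ be the backpropagation operator built from $\bar J(x)$, and let $E_\ell$ project onto block $\ell$. Solving (9) gives, for $x\in O_z$,

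$$\Pi V_z(x)=\mu_x+\sqrt{\nu/r}\sum_{\ell<L}|g_{\ell+1}(x)|\,A_xE_\ell\xi_x,\qquad A_x=\Pi\,\operatorname{diag}\big(f_{\ell,z}(x)I_r\big)\,\bar B(x)\,\operatorname{diag}(P_{\ell,x}),$$

where $\mu_x$ and $A_x$ are determined by the conditioning.

W.h.p., $f_{\ell,z}(x)=1+o(1)$ and $\|\bar J_\ell(x)-J_\ell(z)\|\le C_L\epsilon^{1/2}+3\sqrt\nu=o(1)$. So $A_x$ is within $o(1)$ of $\Pi B(z)\operatorname{diag}(P_{\ell,x})$ in operator norm. The last factor has corank $L-1$, and $Ms_*\ge Lr$. Hence w.h.p.
$$\|A_x\|^2\le10s_*,\qquad\|A_x\|_F^2\ge Ms_*/300 .$$

These bounds concern only conditioned variables. Lemma D.2(1) then gives, w.h.p. and for all $a$,
$$\Big|\sum_{x\in O_z}a_x\big(\mu_x+\sqrt{\nu/r}\,A_x\xi_x\big)\Big|^2\ge\frac{\nu Ms_*}{600\,r}\sum_{x\in O_z}a_x^2 .$$

By Lemma D.2(2), for each $\ell$ the matrix with columns $A_xE_\ell\xi_x$ has norm at most $C_L\sqrt r$. Restoring the factors $|g_{\ell+1}(x)|=1+o(1)$ therefore changes the vector on the left by $o(1)\sqrt\nu\,(\sum_{O_z}a_x^2)^{1/2}$. This is negligible, since $Ms_*/r=L(Lr/M)^{1/2}\ge1$.

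Now sum over $z$ and use (8) and (11):
$$\lambda_{\min}(K_Y)\ge c\,\epsilon^3\nu\,\frac{Ms_*}r\ge cLq^4M^{3/m}\Big(\frac{Lr}M\Big)^{1/2}.$$
The two choices of $M$ give $cLq^4(rL^{m/3-1})^{3/m}$ and $cLq^4(rL)^{3/m}$. The larger of these is (c). □

## E Proofs of the main results

**Theorems 4.1 and 5.1.** Let $F=\Lambda$ for Theorem 4.1, where constants may depend on $L$. Let $F=\Lambda_*$ for Theorem 5.1, where $k\ge r^2\log r$ and constants may not depend on $L$. We must show that $k\lambda_k\asymp F(k)$. In both cases,
$$A^{-4/m}F(k)\le F(Ak)\le A^{-1/m}F(k)\qquad(A\ge1).$$

Lemma A.2(1) gives $\sum_j\lambda_j\le2L$. Together with Proposition C.2, this yields $\mathcal E(k)\le CF(k)$ and
$$\lambda_k\le2\mathcal E(k/2)/k\le CF(k)/k .$$

For the lower bound, let $q\ge\gamma n^{-1/m}$. Greedy coloring splits $X$ into at most $C_0nq^m$ classes, each $q$-separated. If $k\le c_0n$, we can take $q^m=1/(2C_0k)$, which gives at most $n/(2k)$ classes. For a class $Y$ and a subspace $V$ of dimension at most $k$,
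$$\sum_{x\in Y}\operatorname{dist}(\Phi(x),V)^2\ge(|Y|-k)_+\,\lambda_{\min}(K_Y).$$

Sum over the classes and apply (4) and Proposition D.4. This gives $\mathcal E(k)\ge cF(k)$. (If $q>q_L$, apply the proposition with $q_L$ instead; this arises only in Theorem 4.1.) For a large constant integer $A$,
$$Ak\lambda_k\ge\mathcal E(k)-\mathcal E(Ak)\ge(c-CA^{-1/m})F(k)\ge cF(k)/2 .$$

If $k>c_0n$, use $\lambda_k\ge\lambda_{\min}(K)/n$ and apply Proposition D.4 to $X$ itself. When $m=6$ and $F=\Lambda_*$, the same argument works with $C$ and $A$ multiplied by powers of $\log2L$.

Finally, every term of (1) is positive semidefinite. Keeping only the bias terms with $\ell\ge L/2$ and applying Lemma A.2(5) gives $\lambda_1\ge\mathbf 1^\top K\mathbf 1/n^2\ge cL$. The trace bound gives $\lambda_1\le2L$. □

**Corollaries 4.2 and 5.2.** Divide the estimate for $\lambda_1$ by the estimate for $\lambda_n$. On $\mathbf 1^\perp$, interlacing places the extreme eigenvalues in $[\lambda_2,\lambda_1]$ and $[\lambda_n,\lambda_{n-1}]$, and Theorem 4.1 applies to both intervals. □
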